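\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\score}{score}

\begin{document}

\title{The Communication Cost of Fault Tolerance\\ in Distributed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning is spread over several servers so that it can survive failures. We determine how much communication this takes when $b$ of the $n$ clients behave arbitrarily. The losses are smooth and convex, and the problem retains condition number $\kappa$ after any $r\ge b$ honest clients are deleted. The cost is governed by the single quantity $E=\kappa b^2/(nr)$. When $E$ is below a constant, a deterministic algorithm reaches the optimal error floor in $O(\sqrt\kappa\log(1/\epsilon))$ epochs, as Nesterov's method would need without faults. For $r$ of order $n$, this raises the tolerated fraction of faults from order $1/\kappa$ to order $1/\sqrt\kappa$. For larger $E$, a randomized algorithm succeeds with an overhead of $e^{O(E)}$. Conversely, for $r$ up to a constant fraction of $n$, every protocol needs $e^{\Omega(\min\{E,b\})}$ bits. This holds even with trusted servers, unlimited computation, and faults that consist only of corrupted data. Thus the redundancy that is known to make exact fault tolerance possible does not make it possible with short messages, and we locate the boundary between the two.
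\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{he} appeal of federated learning \cite{mcmahan} is that the participants exchange a modest number of model-sized messages in place of their data. Bhattacharyya and Kalaimani \cite{source} replace the central server by a graph of servers, with fault tolerance as a principal aim. Their algorithm alternates local training with consensus and reaches a neighbourhood of the optimum, but nobody fails in its analysis. We take up the question behind that proposal: how many participants can fail before short messages stop being enough?

If communication is free, the answer is known. Gupta and Vaidya \cite{gv} proved that the minimizer of the honest losses can be recovered despite $b$ Byzantine clients exactly when every $n-2b$ honest clients already determine it. Liu, Gupta and Vaidya \cite{lgv} proved an approximate version. The algorithms behind these characterizations collect the entire loss functions.

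Methods that exchange gradients tolerate far fewer faults. The guarantees for the gradient filters of \cite{gv,lgv} require $b/n=O(1/\kappa)$, where $\kappa$ is the condition number. Robust aggregation tolerates a constant fraction of faults if the honest gradients are uniformly close to one another \cite{khj}. When heterogeneity is controlled only at the optimum, however, the guarantee of Allouah et al.\ \cite{allouah} again requires $b/n=O(1/\kappa)$, and it takes order $\kappa\log(1/\epsilon)$ rounds.

To our knowledge, it was not known whether a restriction of this kind is forced by communication. Related decoding problems are NP-hard \cite{mao}, but their data have short descriptions, so this says nothing about communication. The communication lower bounds of \cite{as,ak,ghadiri} concern optimization without faults and are polynomial.

We obtain the following results, in which $E=\kappa b^2/(nr)$ and $r$ is the number of honest clients that can be spared.
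\begin{itemize}
\item If $E$ is below a constant, faults do not prevent acceleration. A deterministic algorithm attains the optimal error floor in $O(\sqrt\kappa\log(1/\epsilon))$ epochs. For every larger $E$, randomized algorithms pay a factor $e^{O(E)}$. All of them tolerate Byzantine servers as well (Theorem~\ref{thm:upper}).
\item Every protocol needs $e^{\Omega(\min\{E,b\})}$ bits (Theorem~\ref{thm:lower}). On the hard instances the cost is linear in the number of data points of a client. The hardness persists for approximate fault tolerance when every loss is strongly convex (Corollary~\ref{cor:sc}).
\item For $\kappa\le n$, exact fault tolerance is therefore possible with polynomial communication if and only if $b=O(\sqrt{nr\log n/\kappa})$, in the range of $r$ covered by the lower bound (Corollary~\ref{cor:threshold}). The known fraction $1/\kappa$ is optimal up to a logarithm when $r$ is of order $b$. It gives way to $1/\sqrt\kappa$ when $r$ is of order $n$.
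\end{itemize}

Several ingredients are borrowed. Limiting the slope of a loss goes back to Huber \cite{huber} and underlies $\ell_1$ decoding \cite{ct}. The stability of acceleration on a bounded set is due to d'Aspremont \cite{daspremont}. Alternating optimization with filtering follows \cite{sever}, and our selection rule is a tournament in the style of \cite{lm}. The lower bound uses the $\ell_1$ isometry of expanders \cite{bgiks}, and encodes set disjointness by convex hulls as in \cite{klmy}. There are two new ingredients. One is a filter that tests each client's claims at a blind Gaussian guess of the solution. The other is a well-conditioned instance in which identifying the faulty clients amounts to intersecting two exponentially large sets.

\noindent\textit{Notations:} $\nrm\cdot$ and $\nrm\cdot_1$ are the Euclidean and $\ell_1$ norms, and $\Pi$ is the projection onto the unit ball. The restriction of a vector $w$ to a set $R$ of coordinates is $w_R$. The letters $c,C$ denote positive absolute constants. We use the standard inequality \cite[Thm.~2.1.5]{nesterov}
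\begin{equation}\label{eq:coco}
f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\nrm{\nabla f(x)-\nabla f(y)}^2/(2L)
\end{equation}
for convex $L$-smooth $f$.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:res} gives the algorithm, then the lemmas, and then the main theorems. Section~\ref{sec:con} states what remains open.

\section{Problem Formulation}\label{sec:prob}
\subsection{System Model}
As in \cite{source}, $M$ servers are joined by an undirected graph $\mathcal G$, and each serves its own $N$ clients. We put $n=MN$. In an \emph{epoch}, each server sends a message to each of its clients, the clients compute locally and reply, and the servers then communicate over $\mathcal G$. Messages are nonempty self-delimiting bit strings. Local computation is not charged.

Faulty participants may collude, know all the losses and all past messages, and send anything. They cannot foresee future random draws of honest participants. The clients of a faulty server count as faulty. The set $\cH$ of the remaining, \emph{honest}, clients is fixed and unknown.

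\begin{assumption}\label{as:net}
At most $b$ clients and at most $F$ servers are faulty. The graph $\mathcal G$ is connected. If $F\ge1$, it is $(2F+1)$-connected and $M\ge3F+1$.
\end{assumption}

Under this assumption any server can broadcast a value so that all honest servers agree on it, and receive the true value if the sender is honest \cite{dolev}. The overhead per bit is polynomial in $M$: a majority vote over $2F+1$ disjoint paths simulates a complete network, on which one runs the protocol of \cite{gm}. In our algorithms every client report is broadcast in this way, and malformed reports are replaced by zero. The honest servers then hold identical copies of one state, which we call the \emph{coordinator}.

\subsection{Fault-Tolerant Federated Learning}
Client $i$ holds a loss $f_i:\R^d\to[0,\infty)$. The goal is to find a minimizer $w^*$ of $\sum_{i\in\cH}f_i$, given that $\nrm{w^*}\le B$.

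\begin{assumption}\label{as:smooth}
The honest losses are convex and $L$-smooth, and $\frac1n\sum_{i\in\cH}\nrm{\nabla f_i(w^*)}^2\le\zeta^2$.
\end{assumption}

Heterogeneity is thus restricted at one point only. Write
\[
v_i(w)=f_i(w)-f_i(w^*)-\ip{\nabla f_i(w^*)}{w-w^*}\ge0 .
\]

\begin{assumption}[Redundancy]\label{as:red}
For every $\cS\subseteq\cH$ with $|\cH\setminus\cS|\le r$ and every $w$,
\[
\frac1n\sum_{i\in\cS}v_i(w)\ge\frac\mu2\nrm{w-w^*}^2 .
\]
\end{assumption}

This holds if each such $\frac1n\sum_{\cS}f_i$ is $\mu$-strongly convex. No single loss has to be strongly convex. With $\zeta=0$, it is a quantitative form of the redundancy condition of \cite{gv}. Throughout, $1\le b\le r$, the parameters are known, and
\[
\kappa=\frac L\mu\ge1,\qquad \alpha=\frac bn,\qquad \beta=\frac rn,\qquad E=\frac{\kappa\alpha^2}{\beta}=\frac{\kappa b^2}{nr}.
\]

\section{Results}\label{sec:res}
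\subsection{Algorithm}\label{sec:alg}
The algorithm works in \emph{phases}. A phase starts from a ball of centre $w_0$ and radius $\rho$ that contains $w^*$, and halves the radius. We replace $f_i(w)$ by $f_i(w_0+\rho w)/(\mu\rho^2)$, so that within a phase
\[
\nrm{w^*}\le1,\qquad \mu=1,\qquad L=\kappa,
\]
and $\zeta$ stands for the original $\zeta/(\mu\rho)$. We make no attempt to optimize constants, and fix
\begin{gather*}
\eta=10^{-5},\qquad P=\frac1{72},\qquad \tau=\frac P\beta,\qquad \Lambda=\max\{E,\eta^2\},\\
\theta=\frac{\sqrt\Lambda}{\alpha},\qquad K=\Big\lceil\sqrt{2\kappa/\eta}\,\Big\rceil,\qquad T=\lceil\Lambda/\eta^2\rceil .
\end{gather*}
Note that $\theta\ge\eta/\alpha$ and $\theta^2\ge\kappa/\beta$.

\textit{Local training.} An honest client works with the flattened loss
\[
\phi_i(w)=\inf_y\{f_i(y)+\theta\nrm{w-y}\},
\]
which it evaluates by solving a local convex problem. It reports values and gradients of $\phi_i$ with error at most $\eta$. The coordinator projects every reported gradient onto the ball of radius $\theta$. Since $\phi_i$ is $\theta$-Lipschitz, this does not increase an honest client's error.

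\textit{A pass.} Given a set $\cA$ of active clients, put $x_0=z_0=0$, $\omega_s=\frac{2s}{K(K+1)}$ and $\gamma_s=\frac2{s+1}$. For $s=1,\dots,K$, the coordinator sends
\[
q_s=(1-\gamma_s)x_{s-1}+\gamma_sz_{s-1},
\]
receives from each client a report $g_{i,s}$ of $\nabla\phi_i(q_s)$, and sets
\[
G_s=\frac1n\sum_{i\in\cA}g_{i,s},\qquad z_s=\Pi\Big(z_{s-1}-\frac{\omega_s}{2\eta}G_s\Big),\qquad x_s=(1-\gamma_s)x_{s-1}+\gamma_sz_s .
\]
The pass produces the \emph{candidate} $x=x_K$. In one more epoch, each client sends a report $\tilde\phi_i(x)$ of $\phi_i(x)-\phi_i(0)$. The coordinator also forms the affine functions
\begin{equation}\label{eq:claim}
\ell_i(u)=3\eta+J+\sum_{s=1}^K\omega_s\ip{g_{i,s}}{z_s-u},\qquad J=\eta\sum_{s=1}^K\nrm{z_s-z_{s-1}}^2 .
\end{equation}

\textit{A trial.} We will see that faulty clients can spoil a pass only by making their values $\ell_i(w^*)$ negative. The coordinator does not know $w^*$, so it evaluates $\ell_i$ at a random point instead.

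A trial starts with all clients active and with debts $y_i=0$. For $t=1,\dots,T$, it runs a pass with the active set $\cA_t$, obtaining $x^t$ and $\ell_i^t$. It then draws a fresh $U_t\sim\mathcal N(0,I_d)$ and subtracts $\ell_i^t(U_t)$ from $y_i$ for each $i\in\cA_t$. A client with $y_i\ge\theta\sqrt T$ is dropped for the rest of the trial.

One server, the \emph{dealer}, makes the draws and broadcasts the active sets. A faulty dealer can only cause useless candidates in the unit ball to be produced.

\textit{Selection.} Let $\clip$ be the projection onto $[-\tau,\tau]$. For candidates $x,y$, define the antisymmetric score
\[
\score(x,y)=\frac1n\sum_{i=1}^n\clip\big(\tilde\phi_i(x)-\tilde\phi_i(y)\big).
\]
The \emph{radius} of $x$ is $\max\{\nrm{x-y}:\score(x,y)\ge0\}$. A candidate of least radius is selected.

\begin{algorithm}
\caption{One phase of fault-tolerant distributed federated learning}\label{alg}
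\textbf{Given}: a ball containing $w^*$, rescaled as above, and a failure probability $\delta'$\\
\textbf{if} $E\le\eta^2$ \textbf{then}\\
\hspace*{0.5cm}run one pass with all clients active and \textbf{output} its candidate\\
\textbf{else}\\
\hspace*{0.5cm}\textbf{for} each of $F+1$ distinct dealers \textbf{do}\\
\hspace*{1cm}run $\lceil4e^T\ln(1/\delta')\rceil$ trials one after another, keeping all candidates\\
\hspace*{0.5cm}\textbf{end for}\\
\hspace*{0.5cm}\textbf{output} a candidate of least radius\\
\textbf{end if}
\end{algorithm}

\subsection{Intermediate Results}
Lemmas~\ref{lem:flat}--\ref{lem:select} concern one rescaled phase under Assumptions~\ref{as:net}--\ref{as:red}. For honest $i$, put
\[
p_i=\nabla\phi_i(w^*),\qquad u_i(w)=\phi_i(w)-\phi_i(w^*)-\ip{p_i}{w-w^*},\qquad \Psi(w)=\frac1n\sum_{i\in\cH}\min\{u_i(w),\tau\}.
\]
The first lemma shows that flattening and capping the losses leave enough growth to locate $w^*$.

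\begin{lemma}\label{lem:flat}
Each honest $\phi_i$ is convex and $\kappa$-smooth, and $\frac1n\sum_{\cH}\nrm{p_i}^2\le\zeta^2$. If $\alpha\zeta^2\le\eta^3$, then $\frac1n\nrm{\sum_{\cH}p_i}\le\eta/2$, and
\[
\Psi(w)\ge P-\eta\qquad\text{whenever }\nrm{w-w^*}\ge1/6 .
\]
\end{lemma}
\begin{proof}
The function $\phi_i$ is finite, convex and $\theta$-Lipschitz. Its conjugate is $f_i^*$ restricted to the ball of radius $\theta$, which is $1/\kappa$-strongly convex. Hence $\phi_i$ is $\kappa$-smooth.

Wherever $\nrm{\nabla f_i}\le\theta$, the infimum is attained at $y=w$. Since $\phi_i\le f_i$, the two functions have the same value and gradient there. Writing $g_i^*=\nabla f_i(w^*)$, we get $\nrm{p_i}\le\nrm{g_i^*}$ in all cases. As $\sum_{\cH}g_i^*=0$,
\[
\frac1n\Big\Vert\sum_{\cH}p_i\Big\Vert\le\frac1n\sum_{i\in\cH:\,\nrm{g_i^*}>\theta}2\nrm{g_i^*}\le\frac{2\zeta^2}{\theta}\le2\eta^2\le\frac\eta2 .
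\]

Suppose $\nrm{g_i^*}\le\theta/2$. We claim that $u_i(w)\ge\min\{v_i(w),\tau\}$. If $\nrm{\nabla f_i(w)}\le\theta$, then $u_i(w)=v_i(w)$. Otherwise some $w'$ on the segment $[w^*,w]$ has $\nrm{\nabla f_i(w')}=\theta$. The function $u_i$ is nondecreasing along rays from $w^*$, so \eqref{eq:coco} gives
\[
u_i(w)\ge u_i(w')=v_i(w')\ge\theta^2/(8\kappa)\ge\tau .
\]

Now let $\nrm{w-w^*}\ge1/6$. Then $\frac1n\sum_{\cH}\min\{v_i(w),\tau\}\ge P$. Indeed, if at least $r$ terms are capped, they contribute $\beta\tau=P$. Otherwise Assumption~\ref{as:red} applies to the uncapped terms. Finally, at most $4n\zeta^2/\theta^2\le4n\alpha\eta$ honest clients have $\nrm{g_i^*}>\theta/2$. Omitting them loses at most $4\alpha\eta\tau\le\eta$.
\end{proof}

The next lemma says that the values $\ell_i(w^*)$ of the active clients have a small sum, while each honest value bounds that client's excess loss. The faulty reports need not come from any function.

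\begin{lemma}\label{lem:pass}
Every pass, with candidate $x$, satisfies the following.
\begin{enumerate}
\item[(a)] $\frac1n\sum_{i\in\cA}\ell_i(w^*)\le4\eta$.
\item[(b)] $|\ell_i(w^*)|\le6\theta$ and $\nrm{\nabla\ell_i}\le\theta$ for every client.
\item[(c)] For honest $i$, the number $e_i=\ell_i(w^*)-\ip{p_i}{x-w^*}$ satisfies
\[
e_i\ge u_i(x)\ge0,\qquad \nrm{\nabla\ell_i}^2\le6\kappa e_i+3\nrm{p_i}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $u$ in the unit ball, the projection step gives
\[
\omega_s\ip{G_s}{z_s-u}\le\eta\big(\nrm{z_{s-1}-u}^2-\nrm{z_s-u}^2-\nrm{z_s-z_{s-1}}^2\big).
\]
Summing yields $J+\sum_s\omega_s\ip{G_s}{z_s-u}\le\eta\nrm u^2$. The choice $u=w^*$ proves (a). The choice $u=0$ gives $J\le\theta$, because $\sum_s\omega_s=1$. Since $\eta\le\theta$, (b) follows.

For (c), put $\Omega_s=\sum_{j\le s}\omega_j$ and $\nabla_s=\nabla\phi_i(q_s)$. We have $\gamma_s=\omega_s/\Omega_s$, $x_s-q_s=\gamma_s(z_s-z_{s-1})$ and $\frac\kappa2\Omega_s\gamma_s^2\le2\kappa/K^2\le\eta$. Smoothness at $q_s$, followed by convexity, gives
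\[
\Omega_s\phi_i(x_s)\le\Omega_{s-1}\phi_i(x_{s-1})+\omega_s\big[\phi_i(q_s)+\ip{\nabla_s}{z_s-q_s}\big]+\eta\nrm{z_s-z_{s-1}}^2 .
\]
By \eqref{eq:coco}, the bracket is at most $\phi_i(w^*)+\ip{\nabla_s}{z_s-w^*}-\nrm{\nabla_s-p_i}^2/(2\kappa)$. We sum over $s$ and replace $\nabla_s$ by $g_{i,s}$ in the inner products, at a total cost of at most $2\eta$. With $\bar\nabla=\sum_s\omega_s\nabla_s$, Jensen's inequality gives
\[
e_i\ge u_i(x)+\eta+\nrm{\bar\nabla-p_i}^2/(2\kappa).
\]
It remains to note that $\nrm{\nabla\ell_i}^2\le3\nrm{\bar\nabla-p_i}^2+3\eta^2+3\nrm{p_i}^2$.
\end{proof}

Call a candidate \emph{good} if $\Psi(x)\le66\eta$. The following lemma is the core of the upper bound. We show that a trial would probably succeed if the guesses were centred at $w^*$. Moving their centre to the origin costs relative entropy at most $1/2$ per pass, whatever the dimension.

\begin{lemma}\label{lem:trial}
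Suppose $r\ge2b$ and $\beta\zeta^2\le\eta^3$. Given any history and any strategy of the faulty participants, a trial with an honest dealer produces a good candidate with probability at least $e^{-T}/4$.
\end{lemma}
\begin{proof}
Let $\Pb$ be the law of the trial. Let $\Pb^*$ be its law, under the same strategy, when each $U_t$ is drawn from $\mathcal N(w^*,I_d)$. Let $y_i$ denote the final debts, and define
\[
S=\Ex^*\frac1{nT}\sum_{t}\sum_{i\in\cA_t\cap\cH}e_i^t,\qquad D=\frac1n\sum_{i\in\cH}\Pb^*(i\text{ is dropped}).
\]
Both are finite by Lemma~\ref{lem:pass}(b). Under $\Pb^*$, given everything before the draw, $\ell_i^t(U_t)$ has mean $\ell_i^t(w^*)$ and variance $\nrm{\nabla\ell_i^t}^2$.

\emph{Faulty clients do little harm.} Any debt is at most $\theta\sqrt T+\max_t|\ell_i^t(U_t)|$. Since $\Ex^*\ell_i^t(U_t)^2\le37\theta^2$, we get $\Ex^*y_i\le8\theta\sqrt T$. Therefore
\begin{equation}\label{eq:harm}
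-\Ex^*\frac1{nT}\sum_t\sum_{i\in\cA_t\setminus\cH}\ell_i^t(w^*)=\frac1{nT}\sum_{i\notin\cH}\Ex^*y_i\le\frac{8\alpha\theta}{\sqrt T}\le8\eta .
\end{equation}

\emph{Few honest clients are dropped.} For honest $i$, the inequality $e_i^t\ge0$ gives $y_i\le2T\nrm{p_i}+|Z_i|$, where
\[
Z_i=\sum_{t:\,i\in\cA_t}\ip{\nabla\ell_i^t}{U_t-w^*},\qquad \Ex^*Z_i^2=\Ex^*\sum_{t:\,i\in\cA_t}\nrm{\nabla\ell_i^t}^2 .
\]
The identity holds because $Z_i$ is a sum of martingale differences. A dropped client has $y_i\ge\theta\sqrt T$. Markov's inequality for $(2T\nrm{p_i}+|Z_i|)^2$ and Lemma~\ref{lem:pass}(c) give
\begin{equation}\label{eq:drop}
D\le\frac{8T^2\zeta^2+12\kappa TS+6T\zeta^2}{\theta^2T}\le\frac{14T\zeta^2}{\theta^2}+12\beta S\le\beta(7\eta+12S).
\end{equation}
The last step uses $T/\theta^2\le2\alpha^2/\eta^2\le\beta^2/(2\eta^2)$.

\emph{Combining the two bounds.} By Lemma~\ref{lem:flat} and the Cauchy--Schwarz inequality,
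\[
\frac1n\Big|\sum_{i\in\cA_t\cap\cH}\ip{p_i}{x^t-w^*}\Big|\le\eta+2\zeta\sqrt{|\cH\setminus\cA_t|/n}.
\]
Together with Lemma~\ref{lem:pass}(a) and \eqref{eq:harm}, this yields $S\le13\eta+2\zeta\sqrt D$. By \eqref{eq:drop},
\[
2\zeta\sqrt D\le24\beta\zeta^2+\frac{D}{24\beta}\le\eta+\frac S2 .
\]
Hence $S\le28\eta$ and $D\le343\beta\eta$, so
\[
\Ex^*\frac1T\sum_t\Psi(x^t)\le S+\tau D\le33\eta .
\]
The event $W$ that some candidate is good thus has $\Pb^*(W)\ge1/2$.

By the chain rule, the relative entropy of $\Pb^*$ with respect to $\Pb$ is $T\nrm{w^*}^2/2\le T/2$. By data processing, it is at least $\Pb^*(W)\ln(1/\Pb(W))-\ln2$. Therefore $\Pb(W)\ge e^{-T}/4$.
\end{proof}

One good candidate suffices, however many bad ones accompany it.

\begin{lemma}\label{lem:select}
Suppose $r\ge2b$ and $\beta\zeta^2\le\eta^3$. If some candidate is good, the selected candidate is within $1/2$ of $w^*$.
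\end{lemma}
\begin{proof}
For $a,a'\ge0$ and $t\in\R$, with $\bar a=\min\{a,\tau\}$,
\begin{equation}\label{eq:clip}
\clip(a-a'+t)\ge\min\{\bar a+t,\tau\}-2\min\{a',\tau\}\ge\tfrac34\bar a+t-t^2/\tau-2\min\{a',\tau\}.
\end{equation}
The first step holds because $\clip$ is nondecreasing and $1$-Lipschitz, with range of length $2\tau$. The second holds because $t-t^2/\tau\le\tau/4$.

Call a point \emph{near} if its distance from $w^*$ is less than $1/6$. Let $y$ be good. It is near by Lemma~\ref{lem:flat}. Let $x$ be a candidate that is not near. For honest $i$, apply \eqref{eq:clip} with $a=u_i(x)$, $a'=u_i(y)$ and $t=\ip{p_i}{x-y}$. Reporting errors cost at most $2\eta$, and faulty clients cost at most $\alpha\tau\le P/2$. Hence
\[
\score(x,y)\ge\tfrac34(P-\eta)-\eta-\frac{4\zeta^2}{\tau}-132\eta-2\eta-\frac P2\ge\frac P4-137\eta>0 .
\]
By antisymmetry, only near candidates enter the radius of $y$, which is therefore at most $1/3$. The selected candidate is either near, or has positive score against $y$ and so lies within $1/3$ of $y$.
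\end{proof}

The remaining two lemmas prepare the lower bound. For integers $k,Q$, split the coordinates of $\R^{kQ}$ into $k$ blocks of size $Q$. A \emph{word} is a $0/1$ vector with exactly one $1$ in each block. The next lemma is the standard expander argument \cite{bgiks}, included for completeness.

\begin{lemma}\label{lem:words}
Let $k\ge1$, $s\ge2$ and $Q=2^{16}s$. There are words $x_1,\dots,x_{2^k}$ such that any $j\le s$ of them cover at least $3jk/4$ coordinates. Their pairwise distances are at least $\sqrt k$, and
\[
\Big\Vert\sum_a\nu_ax_a\Big\Vert_1\ge\frac k2\nrm\nu_1\qquad\text{for every $\nu$ with at most $s$ nonzero entries.}
\]
\end{lemma}
\begin{proof}
Draw the words independently and uniformly. In an ordered list of $j\le s$ words, call a $1$ \emph{repeated} if an earlier word has a $1$ in the same place. Each of the $jk$ ones is repeated with conditional probability at most $s/Q$. So more than $jk/4$ are repeated with probability at most $2^{jk}(s/Q)^{jk/4}=2^{-3jk}$. The union bound $\sum_{j\ge1}2^{jk}2^{-3jk}<1$ proves the covering property. The case $j=2$ gives the distances.

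Now order the support of $\nu$ by decreasing $|\nu_a|$, and give each $1$ of $x_a$ the weight $|\nu_a|$. For every $j$, the first $j$ words contain at most $jk/4$ repeated ones. By summation by parts, the repeated ones have total weight at most $k\nrm\nu_1/4$. The norm in question is at least the total weight $k\nrm\nu_1$ minus twice this amount.
\end{proof}

For a nonempty set $X$ of indices, let $\cK_X$ be the convex hull of $\{x_a:a\in X\}$. Two such hulls may overlap widely even when they share just one word. The last lemma shows that, among nearly sparse vectors, they meet only at that word, and do so stably.

\begin{lemma}\label{lem:hull}
Take the words of Lemma~\ref{lem:words}, and let $X\cap Y=\{a^*\}$. Let $R$ be a set of fewer than $sk/4$ coordinates that contains the support of $x_{a^*}$. Then for every $w$,
\[
\nrm{w-x_{a^*}}\le41\sqrt Q\,\Delta,\qquad\text{where }\Delta^2=\nrm{w_{R^c}}^2+\dist(w,\cK_X)^2+\dist(w,\cK_Y)^2 .
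\]
\end{lemma}
\begin{proof}
Let $\cL$ index the words with at least $k/2$ ones in $R$. Any $s$ of them would cover at most $|R|+sk/2<3sk/4$ coordinates. Hence $|\cL|<s$.

Let $y=\sum_{X}\lambda_ax_a$ and $y'=\sum_{Y}\lambda'_ax_a$ be the projections of $w$ onto the two hulls, written as convex combinations. Put $\nu=\lambda-\lambda'$ and $d=kQ$. Each of $y_{R^c}$, $y'_{R^c}$ and $y-y'$ has Euclidean norm at most $2\Delta$, and so has $\ell_1$ norm at most $2\sqrt d\,\Delta$. Since the words are nonnegative,
\[
\frac k2\nrm{\nu_{\cL^c}}_1\le\nrm{y_{R^c}}_1+\nrm{y'_{R^c}}_1\le4\sqrt d\,\Delta .
\]
By Lemma~\ref{lem:words},
\[
\frac k2\nrm{\nu_{\cL}}_1\le\Big\Vert\sum_{a\in\cL}\nu_ax_a\Big\Vert_1\le\nrm{y-y'}_1+k\nrm{\nu_{\cL^c}}_1\le10\sqrt d\,\Delta .
\]
Thus $\nrm\nu_1\le28\sqrt d\,\Delta/k$. For $a\in X\setminus\{a^*\}$ we have $\nu_a=\lambda_a$, because $a\notin Y$. It follows that
\[
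\nrm{y-x_{a^*}}\le\sqrt{2k}\,\nrm\nu_1\le40\sqrt Q\,\Delta .
\]
Adding $\nrm{w-y}\le\Delta$ completes the proof.
\end{proof}

\subsection{Main Result}
We now return to the original scale.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:red} hold, let $0<\epsilon<B$, and put $I=\lceil\log_2(B/\epsilon)\rceil$. There are protocols in which each client exchanges $O(d\log(nd\kappa))$ bits per epoch and all honest servers output the same $\hat w$, with the following guarantees.
\begin{enumerate}
\item[(a)] If $E\le\eta^2$, a deterministic protocol uses at most $C\sqrt\kappa\,I$ epochs, and
\[
\nrm{\hat w-w^*}\le\max\big\{\epsilon,\ C\sqrt{b/n}\;\zeta/\mu\big\}.
\]
\item[(b)] If $r\ge2b$ and $0<\delta<1$, a randomized protocol uses at most $C(F+1)\,e^{CE}\sqrt\kappa\,I\log(2I/\delta)$ epochs, and with probability at least $1-\delta$,
\[
\nrm{\hat w-w^*}\le\max\big\{\epsilon,\ C\sqrt{r/n}\;\zeta/\mu\big\}.
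\]
\item[(c)] If $b\le r<2b$ and $\zeta=0$, a randomized protocol uses at most $C(F+1)\,e^{CE}nI$ epochs in expectation, and $\nrm{\hat w-w^*}\le\epsilon$.
\end{enumerate}
\end{theorem}

An error of order $\sqrt{b/n}\,\zeta/\mu$ is unavoidable even for isotropic quadratics and unlimited communication \cite{khj}. So the floor is optimal in (a), and also in (b) when $r=O(b)$.

\begin{proof}
Start with centre $0$ and $\rho=B$, and run phases while $\rho$ exceeds the claimed error bound. There are at most $I$ phases. If $C\ge\eta^{-3/2}$, the rescaled heterogeneity in every phase satisfies $\alpha\zeta^2\le\eta^3$ in (a) and $\beta\zeta^2\le\eta^3$ in (b). It suffices to show that a rescaled phase returns a point within $1/2$ of $w^*$.

(a) Here $\alpha\theta=\eta$. For a pass with all clients active, Lemmas~\ref{lem:flat} and~\ref{lem:pass} give
\[
\Psi(x)\le\frac1n\sum_{\cH}e_i\le4\eta+6\alpha\theta+\eta=11\eta<P-\eta .
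\]
Hence $\nrm{x-w^*}<1/6$.

(b) By (a), we may assume $E>\eta^2$. Run Algorithm~\ref{alg} with $\delta'=\delta/I$. At least one dealer is honest. By Lemma~\ref{lem:trial}, all of its trials fail with probability at most $\delta'$. Otherwise Lemma~\ref{lem:select} applies. A trial takes $T(K+1)$ epochs and $T\le2+E/\eta^2$, which gives the stated count.

(c) In this range we use a simpler phase. Since $\zeta=0$, each honest client knows $v_i=f_i-\min f_i$. Put $\lambda=18\alpha$, start at $x=0$, and repeat the following step.

Every client reports a number $\tilde v_i\ge0$, with $v_i(x)-\eta\le\tilde v_i\le v_i(x)$ if it is honest. Let $V$ be the sum of all but the $b$ largest reports. If $V\le n/9$, return $x$. This is correct, because Assumption~\ref{as:red} then gives $\frac12\nrm{x-w^*}^2\le\frac19+\eta\le\frac18$.

If $V>n/9$, the dealer picks a client $i$ with probability proportional to $e^{-\lambda\tilde v_i}$. That client returns the Polyak step
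\[
x-v_i(x)\nabla f_i(x)/\nrm{\nabla f_i(x)}^2,
\]
or $x$ itself if $v_i(x)=0$. The projection of the reply onto the unit ball is the next point $x'$. For an honest client, convexity and \eqref{eq:coco} show that the squared distance to $w^*$ falls by at least $\tilde v_i/(2\kappa)$. With an honest dealer, the potential $\Phi(x)=\exp(-2\kappa\lambda\nrm{x-w^*}^2)$ therefore satisfies, conditionally on the past,
\[
\Ex\,\Phi(x')\ge\Phi(x)\,\frac{n-b}{\sum_ie^{-\lambda\tilde v_i}}\Big(1-\frac{0.1}n\Big).
\]
The last factor allows for rounding to precision $1/\mathrm{poly}(n\kappa)$.

Let $a>0$ be $\lambda$ times the $(b+1)$-st largest report. Then $\lambda V\ge\max\{2b,a\}\ge b+\frac12\max\{1,a\}$. By concavity of $1-e^{-t}$, and since $(1-e^{-a})/a\ge e^{-a}$,
\[
\sum_i\big(1-e^{-\lambda\tilde v_i}\big)\ge b(1-e^{-a})+\lambda V\,\frac{1-e^{-a}}a\ge b+0.3 .
\]
So $\Ex\,\Phi(x')\ge(1+0.1/n)\Phi(x)$. On the unit ball, $e^{-144\alpha\kappa}\le\Phi\le1$. Summing the expected increments shows that the expected number of moves is at most $10ne^{144\alpha\kappa}$, and $\alpha\kappa\le2E$. We interleave $F+1$ copies with distinct dealers and stop when one of them returns.

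Finally, we count bits. In rescaled units, every report has magnitude $\mathrm{poly}(n\kappa)$, and precision $1/\mathrm{poly}(n\kappa)$ suffices for reports and queries. Each query is sent as a difference from the previous rounded query. This difference has norm $O(1)$, also across phases. Hence $O(\log(nd\kappa))$ bits per coordinate are enough.
\end{proof}

The exponential factor cannot be avoided by any protocol.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,c,C>0$ such that the following holds whenever $b\le r\le c_0n$ and $\min\{E,b\}\ge C$. For some dimension $d\le n$, consider any randomized protocol that finds $\hat w$ with $\nrm{\hat w-w^*}\le B/3$, with probability at least $2/3$, on every instance satisfying Assumptions~\ref{as:net}--\ref{as:red} with $\zeta=0$. In the worst case, this protocol exchanges at least
\[
\exp\big(c\min\{E,b\}\big)
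\]
bits between clients and servers. This remains true if all servers are honest, $\frac1n\sum_{\cH}f_i$ is $\mu$-strongly convex, and each faulty client follows the protocol on a fixed convex quadratic loss.
\end{theorem}
\begin{proof}
Put $s=21\lceil r/b\rceil$ and $Q=2^{16}s$, so that $Q\le C_1r/b$ with $C_1=42\cdot2^{16}$. Let $c_0=1/(2C_1)$ and
\[
k=\Big\lfloor\frac{\min\{E,b\}}{4\cdot41^2C_1}\Big\rfloor,\qquad m=\Big\lfloor\frac bk\Big\rfloor\ge\frac b{2k},\qquad d=kQ .
\]
Then $md\le bQ\le n/2$, and
\begin{equation}\label{eq:cond}
\frac{Lm}{2\cdot41^2Q}\ge\frac{Lb^2}{4\cdot41^2C_1kr}\ge\frac{Lb^2}{Er}=n\mu .
\end{equation}
Rescaling preserves $L$ and $\mu$, so we may take $B=\sqrt k$.

\emph{The instance.} Take the words of Lemma~\ref{lem:words}, and index sets with $X\cap Y=\{a^*\}$. For each coordinate $j$, give the loss $\frac L2w_j^2$ to $m$ \emph{coordinate clients}. Split the remaining clients into two groups, each of size at least $\lfloor n/4\rfloor\ge2r$. The first group holds $\frac L2\dist(w,\cK_X)^2$ and the second holds $\frac L2\dist(w,\cK_Y)^2$.

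Declare faulty the $mk\le b$ coordinate clients whose coordinate lies in the support of $x_{a^*}$. They follow the protocol on the losses just given. All losses are convex and $L$-smooth. The honest ones vanish at $w^*=x_{a^*}$, so $\zeta=0$ and $v_i=f_i$.

\emph{Redundancy.} Delete at most $r$ honest clients, leaving $\cS$. Let $R$ consist of the support of $w^*$ and the coordinates that lost more than half of their clients. Then
\[
|R|\le k+2r/m\le k+4kr/b<sk/4 .
\]
Each of the two groups keeps at least $r\ge m$ members. Lemma~\ref{lem:hull} and \eqref{eq:cond} give
\[
\sum_{i\in\cS}f_i(w)\ge\frac{Lm}4\Delta^2\ge\frac{n\mu}2\nrm{w-w^*}^2 ,
\]
which is Assumption~\ref{as:red}.

\emph{Strong convexity.} The hull $\cK_X$ lies in the affine space $\mathcal V$ on which every block sums to one. By Pythagoras, $\dist(w,\cK_X)^2-\dist(w,\mathcal V)^2$ is convex. Let $h$ be one block of a direction, and let $j^*$ be the position of the $1$ of $w^*$ in that block. This block contributes to the curvature of the honest sum at least
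\[
Lm\Big[\frac1Q\Big(\sum_jh_j\Big)^2+\sum_{j\ne j^*}h_j^2\Big]\ge\frac{Lm}{3Q}\nrm h^2\ge n\mu\nrm h^2 .
\]
Here we used $h_{j^*}^2\le2(\sum_jh_j)^2+2Q\sum_{j\ne j^*}h_j^2$.

\emph{The reduction.} Suppose Alice and Bob hold subsets $X,Y$ of a universe of size $2^k$, with $|X\cap Y|\le1$. Deciding whether they intersect, with error at most $1/3$, takes $\Omega(2^k)$ bits even with shared randomness \cite{razborov}. We may assume that both sets are nonempty.

Bob simulates the second group. Alice simulates everyone else, which she can do because the coordinate clients' behaviour does not depend on who is faulty. They abort if the protocol exceeds its bit budget. Otherwise Alice finds the word nearest to $\hat w$, and they check with $O(k)$ bits whether its index lies in both sets. They report an intersection only if it does.

On disjoint sets they never err. If $X\cap Y=\{a^*\}$, they find $a^*$ with probability at least $2/3$, since distinct words are at distance at least $B$. The protocol therefore uses $\Omega(2^k)-O(k)$ bits, which proves the claim for large enough $C$.
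\end{proof}

Each loss in this proof is specified by at most $2^k$ data points. The cost $\Omega(2^k)$ is thus linear in the size of a client's data set. The two theorems together locate the limit of communication-efficient fault tolerance.

\begin{corollary}\label{cor:threshold}
Let $\zeta=0$, $\kappa\le n$, $b\le r\le c_0n$ and $E\ge C$. Let $\mathrm{CC}$ be the least number of bits that suffices for error $B/3$ with probability $2/3$ in every dimension $d\le n$. Then
\[
e^{cE}\le\mathrm{CC}\le n^Ce^{CE}.
\]
In particular, $\mathrm{CC}$ is polynomial in $n$ if and only if $b=O(\sqrt{nr\log n/\kappa})$. For $r=\Theta(b)$ this reads $b/n=O(\log n/\kappa)$, and for $r=\Theta(n)$ it reads $b/n=O(\sqrt{\log n/\kappa})$.
\end{corollary}
\begin{proof}
Here $E\le b^2/r\le b$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, use Theorem~\ref{thm:upper}(b), or use Theorem~\ref{thm:upper}(c) stopped at three times its bound on the expected length.
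\end{proof}

The paper \cite{source} assumes that every single loss is strongly convex. The natural target is then the approximate fault tolerance of \cite{lgv}. Call an instance \emph{$\epsilon$-stable} if deleting up to $2b$ honest clients moves the minimizer by at most $\epsilon$. With unlimited communication, error $O(\epsilon)$ is attainable \cite{lgv}. With short messages it is not.

\begin{corollary}\label{cor:sc}
Let $2b\le c_0n$ and $\chi\ge1$, and suppose $E'=\min\{b,\ b\kappa'/(\chi n)\}\ge C$. Consider the $\epsilon$-stable instances in which each loss is smooth and strongly convex with condition number at most $\kappa'$. For some $d\le n$, attaining error $\chi\epsilon$ on these instances with probability $2/3$ requires $e^{cE'}$ bits.
\end{corollary}
\begin{proof}
Take the instances of Theorem~\ref{thm:lower} with $r=2b$ and $\kappa=\kappa'/(19\chi)$. Add $\frac{\mu'}2\nrm w^2$ to every loss, where $\mu'=\mu/(18\chi)$. Each loss now has condition number at most $1+18\chi\kappa\le\kappa'$.

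Let $\cS$ omit at most $2b$ honest clients, and let $w_\cS$ minimize the new sum over $\cS$. Comparing its value with the value at the old minimizer $w^*$ gives
\[
\frac{n\mu}2\nrm{w_\cS-w^*}^2\le\frac{|\cS|\mu'}2\big(\nrm{w^*}^2-\nrm{w_\cS}^2\big)\le n\mu'B\nrm{w_\cS-w^*}.
\]
So $\nrm{w_\cS-w^*}\le2\mu'B/\mu$, and the instance is $\epsilon$-stable with $\epsilon=4\mu'B/\mu$. Any prescribed $\epsilon$ is obtained by choosing $B$. An output within $\chi\epsilon$ of $w_\cH$ is within $(4\chi+2)\mu'B/\mu\le B/3$ of $w^*$. The reduction in Theorem~\ref{thm:lower} now applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:con}
The quantity $E=\kappa b^2/(nr)$ determines the communication cost of fault tolerance in convex federated learning. While it is small, a network of servers can tolerate Byzantine participants at the accelerated rate. As it grows, the cost becomes exponential for every protocol, even though the honest data still determine the model.

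Some questions remain. The exponents match only up to constant factors, and only for $E\le b$ and $r\le c_0n$. For $r\gg b$, we do not know whether the floor in Theorem~\ref{thm:upper}(b) can be lowered to $\sqrt{b/n}\,\zeta/\mu$ with the same exponent. Theorem~\ref{thm:upper}(c) assumes $\zeta=0$. Finally, our constants are far too large for practical use, and we report no experiments.

\end{document}
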